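# Learning Markov random geometric graphs down to bounded degree: exact threshold and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov random geometric graph (MRGG), latent points follow an isotropic random walk on the sphere, and edges appear according to an *envelope function* of the latent distances. The law of the jumps is the *latitude function*. No estimator of it was known to be consistent, even for dense graphs.

We estimate both functions in polynomial time from a single graph, even when the average degree $D$ is bounded. For a class of models that includes the Heaviside envelope with Brownian or von Mises–Fisher jumps, we find the exact threshold
$$D_c=\frac1{\lambda_1^2}\cdot\frac{1-\varphi_1^2}{1+\varphi_1^2},$$
where $\lambda_1$ and $\varphi_1$ are the first eigenvalues of the envelope and of the Markov kernel. Below $D_c$, the graph is contiguous to an Erdős–Rényi graph and consistent estimation is impossible. Above it, we determine the minimax rate for the latitude function from bounded degree to dense graphs, up to a logarithmic factor in one narrow range of degrees.

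## 1 Introduction

Duchemin and De Castro [11] introduced MRGGs to model growing networks. Each new node is placed by a random jump from the position of the previous one, and then connects to older nodes according to their distances. The purpose of the model is to learn this hidden dynamic from the graph. They proposed an estimator of the jump law and left its consistency open [11, Section 7.4.2]. Their methods also need degrees of order at least $\log n$.

We ask how sparse the graph can be if the dynamic is to be learned, and how accurately it can then be learned.

**The model.** Fix $d\ge3$. The point $X_1$ is uniform on $\mathbb S^{d-1}$, and
$$X_i=r_iX_{i-1}+\sqrt{1-r_i^2}\;Y_i ,$$
where $Y_i$ is a uniform unit vector orthogonal to $X_{i-1}$ and the $r_i$ are i.i.d. Let $\varpi$ be the law of the inner product of two independent uniform points. We describe the latitude by the density $f$ of $r_i$ with respect to $\varpi$, so $f\equiv1$ gives independent points. The function $f_{\mathcal L}$ of [11] is $f$ times the known, bounded density of $\varpi$.

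Given the points, the edges are independent, with
$$A_{ij}\sim\mathrm{Ber}\Big(\frac Dn\,p(\langle X_i,X_j\rangle)\Big),\qquad \int p\,d\varpi=1 .$$
We observe $A$, with the nodes in order of arrival. The average degree $D$ may depend on $n$ and is treated as known.

**A threshold that depends on the dynamic.** Let $\lambda_k$ and $\varphi_k$ be the eigenvalues of $p$ and $f$ on spherical harmonics of degree $k$. The problem is governed by
$$\kappa_k=D\lambda_k^2\,\frac{1+\varphi_k^2}{1-\varphi_k^2},\qquad \kappa=\max_{k\ge1}\kappa_k .$$
For independent points, $\kappa$ is the Kesten–Stigum ratio. The extra factor $\sum_{t\in\mathbb Z}\varphi_k^{2|t|}$ accounts for information that travels along the time axis. It can make learning possible when $D<1$, where the graph has no giant component.

**Rates.** Above the threshold, and when the first harmonic dominates, a latitude of Sobolev regularity $s>3/2$ has the following minimax rates in $L^2$, for any fixed $\delta>0$.

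| Average degree | Rate |
|---|---|
| $D\le(\log n)^{1-\delta}$ | $(\log\log n/\log n)^{s}$ |
| $\log n\le D\le n^{2/(2s+1)-\delta}$ | $(D\log n)^{-s/2}$ |
| $D\ge n^{2/(2s+1)}$ | $n^{-s/(2s+1)}$ |

The envelope is unknown and need not be smooth. The last rate is the one obtained by observing the jumps directly.

**Previous works.** For diverging degrees, the spectrum of the envelope and the latent Gram matrix are estimated in [8, 3] for independent points and in [11] for MRGGs. Eldan, Mikulincer and Pieters [12] approximately recover independent points at large constant degree, and leave lower bounds for the graph open. Abbe, Li and Sly [1] estimate, at constant degree, the part of a graphon carried by simple eigenvalues above the Kesten–Stigum bound. Recent detection thresholds for geometric graphs [10, 18] concern independent points in growing dimension.

For the block model with two symmetric communities, the Kesten–Stigum threshold is exact [19, 20]. Ghasemian et al. [14] predicted a factor $(1+\varphi^2)/(1-\varphi^2)$, by the cavity method, for a different model: many snapshots of a block model with persistent labels. To our knowledge no threshold was known for MRGGs, and the exact threshold for the Heaviside envelope is new even for independent points.

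We borrow self-avoiding walks and their evaluation by colour coding from [19, 20, 2, 16], weighted star counts from [1], and the conditional second moment method from [5]. Rates of the form $(\log\log n/\log n)^s$ are familiar from Poisson mixtures [15]. For block models, an analogue of Theorem 1(b) appears in [4].

**Outline.** Section 2 gives the detection threshold. Section 3 presents the estimator and its guarantees. Section 4 deduces the exact threshold for learning, and Section 5 discusses the assumptions. The main proofs are in the Appendix.

**Notations.** Let $\pi$ be the uniform probability on $\mathbb S^{d-1}$. The space $\mathcal H_k$ of spherical harmonics of degree $k$ has dimension $d_k$, orthonormal basis $(Y_{k,a})_a$ and projector $\Pi_k$. We identify its elements with homogeneous harmonic polynomials on $\mathbb R^d$. The Gegenbauer polynomial $P_k$ is normalised by $P_k(1)=1$.

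For $g$ on $[-1,1]$ we write $g(x,y)=g(\langle x,y\rangle)$, and $T_g$ is the integral operator on $L^2(\pi)$ with this kernel. If $g=\sum_kg_kd_kP_k$, then $T_g$ acts on $\mathcal H_k$ as $g_k$. We put
$$\|g\|_2^2=\int g^2d\varpi=\sum_kd_kg_k^2,\qquad \|g\|_{(s)}^2=\sum_k(1+k)^{2s}d_kg_k^2,\qquad q=p-1 .$$
Constants $c,C>0$ depend only on the fixed parameters. "Whp" means with probability $1-o(1)$.

## 2 The detection threshold at bounded degree

Throughout, we make the following assumption.

**Assumption A.** $0\le p,f\le B$ for a constant $B$, and $Dp\le n$.

The exactness of the threshold uses a second assumption. For $k\ge1$ and $0\le\psi<1$, let
$$b_k=\binom{k+d-2}{d-1},\qquad \gamma_k(\psi)=\prod_{j=0}^{k-1}\frac{(d-1)\psi+j(1+\psi)}{d-1+j(1+\psi)} .$$

**Assumption B.** The envelope is almost everywhere continuous, and for all $k\ge1$,
$$\text{(B1)}\quad\lambda_k^2\le\lambda_1^2/b_k,\qquad\qquad\text{(B2)}\quad\varphi_k^2\le\gamma_k(\varphi_1^2).$$

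**Proposition 1.**

1. *(B1) holds for the hard thresholds $p\propto\mathbb 1_{t\ge\tau}$ with $|\tau|\le d^{-1/2}$, and for the Rayleigh envelopes $p\propto e^{\beta t}$ with $0<\beta\le\sqrt d$.*
2. *(B2) holds for $f\equiv1$, for every heat kernel, and for every von Mises–Fisher kernel $f\propto e^{\beta t}$ with $\beta>0$.*
3. *If $p$ is nondecreasing and not a.e. constant, then $\lambda_1>\sup_{k\ge2}|\lambda_k|$.*

In particular, (B1) covers the envelopes $\mathbf p^{(1)}$ and $\mathbf p^{(2)}$ of [11]. Let $\mathbb P_n$ be the law of the MRGG and $\mathbb Q_n$ that of the Erdős–Rényi graph $G(n,D/n)$.

**Theorem 1.** *Fix $D$, $p$ and $f$.*

*(a) If $\kappa>1$, a polynomial-time test distinguishes $\mathbb P_n$ from $\mathbb Q_n$ with error probabilities tending to $0$.*

*(b) If $\kappa<1$, every polynomial $F$ of degree at most $cn$ in the entries of $A$ satisfies $|\mathbb E_{\mathbb P_n}F|\le C(\mathbb E_{\mathbb Q_n}F^2)^{1/2}$.*

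*(c) If $\kappa<1$ and Assumption B holds, then $\mathbb P_n(\mathcal E)\le C\,\mathbb Q_n(\mathcal E)^{1/2}+o(1)$, uniformly over events $\mathcal E$. In particular, $\mathbb P_n$ is contiguous to $\mathbb Q_n$.*

**Remark.** Parts (a) and (b) hold for all bounded envelopes and latitudes. Part (c) rules out every test, whatever its running time. Its proof compares two copies of the latent chain. Correlating them increases the second moment of the likelihood, but has a large deviation cost. We bound both effects by the mutual information of the coupling, using Lieb's sharp Hardy–Littlewood–Sobolev inequality. The ratio of the two constants is exactly $\kappa$.

## 3 Nonparametric estimation of the latitude and envelope functions

### 3.1 The approach in a nutshell

At bounded degree a node has only a few neighbours, so we do not try to locate it. We build instead, for each node $i$ and each harmonic $Y$, a noisy but almost unbiased estimate of $Y(X_i)$, up to one global isometry. Since
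$$\varphi_k=\frac1{d_k}\sum_a\mathbb E\,Y_{k,a}(X_i)Y_{k,a}(X_{i+1}),$$
averaging over time then removes the noise. Only the first harmonic has to be above the threshold, because all the others are polynomials in it.

### 3.2 The algorithm

**Step 0 (splitting).** Fix $\alpha<1$. Cut the first $\alpha n$ nodes into $N$ *windows* of length $w=\lceil\log^3n\rceil$, with union $V_0$. Cut the other nodes into intervals $V_1,\dots,V_{J+3}$ of a common length $m\asymp n$. Between consecutive pieces, discard $\lceil\log^2n\rceil$ nodes.

**Step 1 (walks along edges and time).** Let $E_{ij}=A_{ij}/D-1/n$. For $|\theta|<1$ and $i,j\in V_0$, set
$$M^\theta_{ij}=\sum E_{ij_1}\theta^{|j_1-i_1|}E_{i_1j_2}\cdots\theta^{|j_{L-1}-i_{L-1}|}E_{i_{L-1}j},\qquad \sigma_\theta^2=\frac N{nD}\sum_{i,j\le w}\theta^{2|i-j|}.$$
The first sum runs over sequences in which $j_t$ and $i_t$ share a window and the $L+1$ windows visited are distinct. We use a colour-coded version of this sum, described in Appendix C.

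Choose $\hat\theta$ maximising $\|M^\theta\|_F/\sigma_\theta^L$ over a finite grid $\Theta$. Let $Z_j\in\mathbb R^d$, $j\in V_0$, be the rows of $M^{\hat\theta}\Xi$, where $\Xi$ is a $|V_0|\times d$ standard Gaussian matrix.

**Step 2 (averaging and whitening).** For $j\in V_t$ write $z_j=nZ_j/(D|V_t|)$. For $t=1,\dots,J$ and $i\in V_t$, set $Z_i=\sum_{j\in V_{t-1}}A_{ij}z_j$. Then compute
$$\widehat\Sigma=\frac dm\sum_{i\in V_{J+1}}\ \sum_{j\ne j'\in V_J}A_{ij}A_{ij'}\,z_jz_{j'}^\top ,$$
and replace $z_j$ by $\widehat\Sigma^{-1/2}z_j$ for $j\in V_J$.

**Step 3 (harmonics).** Let $\partial_z$ be the derivative along $z$. For $i,i'\in V_{J+2}\cup V_{J+3}$, put
$$\widehat Y(i)=\Big[\prod_{j\in V_J}(1+A_{ij}\partial_{z_j})\,Y\Big](0),\qquad H_k(i,i')=\frac1{d_k}\sum_a\widehat Y_{k,a}(i)\widehat Y_{k,a}(i'),$$
$$\hat\varphi_k=\frac1{m-1}\sum_{i,i+1\in V_{J+2}}H_k(i,i+1),\qquad \hat\lambda_k=\frac n{Dm^2}\sum_{i\in V_{J+2},\,i'\in V_{J+3}}A_{ii'}H_k(i,i').$$
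Return $\hat f=1+\sum_{k=1}^K\hat\varphi_kd_kP_k$ and $\hat p=1+\sum_{k=1}^K\hat\lambda_kd_kP_k$.

Step 3 handles polynomials with $O(K^d)$ coefficients, and we take $L\asymp\log n$. The whole algorithm uses polynomially many arithmetic operations.

### 3.3 Theoretical guarantees

Fix $\varepsilon\in(0,1)$. We assume $|\lambda_1|\ge\varepsilon$ and one of the two conditions
$$\text{(C)}\quad\kappa_1\ge(1+\varepsilon)\Big(1\vee\sup_{k\ge2}\kappa_k\Big),\qquad\quad\text{(C}_0)\quad D\lambda_1^2\ge(1+\varepsilon)\Big(1\vee\sup_{k\ge2}D\lambda_k^2\Big).$$
Condition (C) reaches down to the threshold. Condition (C$_0$) places no restriction on the latitude. By Proposition 1, it holds for every nonconstant nondecreasing envelope, for some $\varepsilon$, as soon as $\liminf D\lambda_1^2>1$. Let $K_n$ solve
$$K_n^{2s+1}(1+K_n/D)^{K_n}=n .$$

**Theorem 2.** *Fix $s>3/2$ and one of the two conditions. The algorithm can be tuned from $(d,B,\varepsilon,s,D)$ so that the following holds for any sequence $D=D_n$ satisfying that condition.*

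*(a) For fixed $p$ and $f$, with no smoothness assumption, $\|\hat f-f\|_2+\|\hat p-p\|_2\to0$ in probability.*

*(b) Uniformly over $p$, over $f$ with $\|f\|_{(s)}\le B$, and over $t>0$,*
$$\mathbb P\big(\|\hat f-f\|_2>tK_n^{-s}\big)\le C/t^2+o(1).$$
*The same bound holds for $\hat p$ when $\|p\|_{(s)}\le B$.*

The lower bound holds locally, and even if the envelope is known. Let $k_n$ solve $(1+k_n/D)^{k_n}=n$.

**Theorem 3.** *Let $p$ and $f_0$ be polynomials that are positive on $[-1,1]$ and have $\varpi$-mean one. Let $s,b>0$, let $D$ be bounded below, and assume $Dp\le n/2$. For large $n$, every estimator $\tilde f$ satisfies*
$$\sup_f\ \mathbb P\Big(\|\tilde f-f\|_2\ge c\big(n^{-s/(2s+1)}+k_n^{-s}\big)\Big)\ge c ,$$
*where $f$ ranges over the latitudes with $\|f-f_0\|_{(s)}+\|f-f_0\|_\infty\le b$.*

**Remarks.**

- The two bounds agree up to constants if $D\le n^{2/(2s+1)-\delta}$ or $D\ge n^{2/(2s+1)}$. This gives the table of Section 1. In between, they differ by a factor $O((\log n)^{s/2})$.
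- Theorem 2 also holds in the main setting of [11], namely $D\asymp n$ and a fixed $p$ with $\inf_{k\ne1}|\lambda_1-\lambda_k|\ge\varepsilon$, without (C) or (C$_0$). Step 1 is then replaced by a spectral step (Appendix D.4).

## 4 Application: the exact threshold for learning

**Corollary 1.** *Fix $D$ and consider the pairs $(p,f)$ that satisfy Assumptions A and B.*

*(a) For each $\varepsilon>0$, a single polynomial-time estimator of $(p,f)$ is consistent at every pair with $D\ge(1+\varepsilon)D_c$.*

*(b) Among the pairs with $D<D_c$, any estimator of $f$ is consistent for at most countably many $f$, even if $p$ is known. The same holds with the roles of $p$ and $f$ exchanged.*

*Proof.* For $k\ge2$, Assumption B gives $\lambda_k^2\le\lambda_1^2/d$ and $\varphi_k^2\le\varphi_1^2$. Hence $\kappa_k\le\kappa_1/3$ and $\kappa=\kappa_1=D/D_c$. In case (a), condition (C) follows, and $|\lambda_1|\ge c$ because $\kappa_1\le CD\lambda_1^2$ by Lemma 1. So Theorem 2(a) applies.

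For (b), suppose $\tilde f$ is consistent at $f$. Theorem 1(c) gives $\liminf\mathbb Q_n(\|\tilde f-f\|_2<\delta)\ge C_f^{-2}$ for every $\delta>0$. If there were uncountably many such $f$, infinitely many would share a bound $C_f\le C$. Disjoint balls around more than $C^2$ of them give a contradiction. ∎

For example, take the Heaviside envelope on $\mathbb S^2$, with Brownian or von Mises–Fisher jumps of mean cosine $\varphi_1$. Then
$$D_c=4\,\frac{1-\varphi_1^2}{1+\varphi_1^2}.$$
This equals $4$ for independent points, and is less than $1$ when $\varphi_1^2>3/5$.

## 5 Discussion

### 5.1 Influence of the mixing time

The error bounds of [11] worsen as the chain slows down, and our constants also depend on $B$. The threshold moves the other way: slow mixing lowers it. Note that the absolute spectral gap of the chain is $1-\sup_{k\ge1}|\varphi_k|$. The value $1$ stated in [11, Appendix B.3] holds only for independent points, and we do not use it.

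### 5.2 Theorem 1(c) needs an assumption

The following example adapts an argument of [5]. Take $f\equiv1$, $D=100$ and $p=0.91+0.09\,p_\tau$, where $p_\tau$ is the normalised hard threshold. Then $\kappa\le0.81$.

Cut the sphere into $R$ cells of equal measure with null boundaries. If $\tau$ is close to $1$, then whp at least $2n$ edges lie inside cells, and each cell has at most $2n/R$ nodes. Under $\mathbb Q_n$, a partition with these properties exists with probability at most $R^n(eD/2R)^{2n}$. This tends to $0$ when $R$ is a large constant, so an exhaustive search detects the geometry.

### 5.3 Future research directions

We do not treat the critical case $\kappa=1$, and we do not know whether the threshold is exact for narrow hard thresholds. Estimation at bounded degree when a higher harmonic dominates remains open. So do adaptation to $s$ and non-isotropic jumps. The exponent of the running time grows as $\varepsilon\to0$, and a faster algorithm would be useful.

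---

**Guidelines for the Appendix.** Section A collects mixing estimates. Section B proves Theorem 1(b) and (c). Section C studies the walks and proves Theorem 1(a). Sections D, E and F prove Theorem 2, Theorem 3 and Proposition 1.

## A Properties of the Markov chain

The chain is stationary and reversible, with transition operator $T_f$.

**Lemma 1.** *There is $\varphi_*=\varphi_*(d,B)<1$ with $\sup_{k\ge1}|\varphi_k|\le\varphi_*$. For $t\ge2$, the $t$-step transition density is within $B\varphi_*^{t-2}$ of $1$. If $g$ is Hilbert-valued, centred and bounded by $1$, then*
$$\mathbb P\Big(\Big|\sum_{i\le m}g(X_i)\Big|\ge t\Big)\le Ce^{-ct^2/m}.\tag{1}$$
*Inequality (1) also holds for the pair formed by two independent copies of the chain.*

*Proof.* Since $\sum d_k\varphi_k^2\le B$, only boundedly many $k$ can have $|\varphi_k|>1/2$. For each of them, choose $\delta$ with $\varpi(|P_k|>1-\delta)\le1/(2B)$. Then $|\varphi_k|=|\int P_kf\,d\varpi|\le1-\delta/2$. The $t$-step density is $\sum\varphi_k^td_kP_k$, which gives the second claim.

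Consequently $G=\sum_{t\ge0}T_f^tg$ is bounded, and
$$\sum_{i\le m}g(X_i)=\sum_{i=2}^m\big(G(X_i)-T_fG(X_{i-1})\big)+O(1).\tag{2}$$
Apply Azuma's inequality for Hilbert-valued martingales [21, Theorem 3.5]. The pair is treated in the same way. ∎

Suppose $H_i$ is a fixed function of $X_i$, $X_{i+1}$ and of i.i.d. noises attached to $i$ and $i+1$. Then $|\mathrm{Cov}(H_i,H_{i+t})|\le\varphi_*^{t-1}\mathbb EH_1^2$ for $t\ge1$, so
$$\mathrm{Var}\Big(\frac1m\sum_{i\le m}H_i\Big)\le\frac Cm\,\mathbb EH_1^2.\tag{3}$$
By Lemma 1, the pieces of Step 0 are within $o(1)$ in total variation of independent stationary pieces. In Sections C and D we take them to be independent.

We also use the following bound, which follows from $1/r!\le\binom kr(e/k)^r$:
$$\sum_{r\le k}x^r/r!\le(1+ex/k)^k\qquad(x\ge0).\tag{4}$$

## B Proof of Theorem 1(b) and (c)

Let $X'$ be an independent copy of $X$. The chain $\xi_i=(X_i,X_i')$ has transition operator $\mathbf P=T_f\otimes T_f$. Let $\nu_n$ be its empirical measure, and put
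$$U=\frac Dn\sum_{i<j}q(X_i,X_j)\,q(X_i',X_j').$$
Probability measures carry the weak topology.

### B.1 Nearly independent copies

**Lemma 2.** *If $\kappa<1$, then $\pi\otimes\pi$ has an open neighbourhood $\mathcal U$ such that $\mathbb E[e^{|U|}\mathbb 1_{\nu_n\in\mathcal U}]\le C$ and $\mathbb P(\nu_n\notin\mathcal U)\le Ce^{-cn}$.*

*Proof.* Fix $\kappa<\kappa'<\kappa''<1$ and $b=1/(1-\kappa'')$. Let $q^\circ$ be the convolution of $q$ with the probability kernel proportional to $(1+t)^R$. It is a polynomial bounded by $\|q\|_\infty$, its eigenvalues satisfy $|\lambda_k^\circ|\le|\lambda_k|$, and $\epsilon_R=\|q-q^\circ\|_2\to0$ as $R\to\infty$. Define $U^\circ$ as $U$, with $q^\circ$ in place of $q$.

*The remainder.* We have $U-U^\circ=\frac1n\sum_{i<j}h(\xi_i,\xi_j)$. The kernel $h$ is centred in each variable, with $|h|\le C$ and $\|h(\xi,\cdot)\|_2\le C\epsilon_R$, where $C$ does not depend on $R$. The kernel $\tilde h(\xi,\cdot)=\sum_{t\ge0}\mathbf P^th(\xi,\cdot)$ has the same properties.

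Put $G_j=\sum_{i\le j}\tilde h(\xi_i,\cdot)$. Telescoping as in (2) gives
$$U-U^\circ=\sum_{j=2}^n\Delta_j+O(1),\qquad\Delta_j=\frac{G_{j-1}(\xi_j)-\mathbf PG_{j-1}(\xi_{j-1})}n .$$
The $\Delta_j$ are martingale increments bounded by $C$. Their conditional variances are $v_j\le B^2\|G_{j-1}\|_2^2/n^2$. For some $C_b$, the processes $\exp(\pm2b\sum\Delta_j-C_b\sum v_j)$ are therefore supermartingales. The Cauchy–Schwarz and Jensen inequalities give
$$\big(\mathbb Ee^{\pm b\sum\Delta_j}\big)^2\le\mathbb Ee^{C_b\sum v_j}\le\max_{j\le n}\mathbb E\exp\big(C_bB^2\|G_j\|_2^2/n\big).$$
By (1), applied in $L^2(\pi\otimes\pi)$, the right side is bounded once $\epsilon_R$ is small. Fix such an $R$. Then $\mathbb Ee^{b|U-U^\circ|}\le C$.

*The main part.* Index the nonconstant harmonics of degree at most $R$ by $a,a'$. Put
$$\Psi(x,x')=\Big(\sqrt{D|\lambda^\circ_a\lambda^\circ_{a'}|}\;Y_a(x)Y_{a'}(x')\Big)_{a,a'},\qquad S=\frac1{\sqrt n}\sum_i\Psi(\xi_i).$$
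Then $|U^\circ|\le|S|^2/2+C$. For a unit vector $e$, decompose $\sum_i\langle e,\Psi(\xi_i)\rangle$ as in (2). The increments are bounded and have variance
$$\sum_{a,a'}e_{aa'}^2\,D|\lambda_a^\circ\lambda_{a'}^\circ|\,\frac{1+\varphi_a\varphi_{a'}}{1-\varphi_a\varphi_{a'}}\le\kappa .$$
The inequality is Cauchy–Schwarz for the sum $\sum_{t\in\mathbb Z}(\varphi_a\varphi_{a'})^{|t|}$.

By (1), the average of the conditional variances exceeds $(\kappa+\kappa')/2$ with probability at most $Ce^{-cn}$. Freedman's inequality [13], applied over a fine finite net of vectors $e$, now gives $\delta>0$ such that
$$\mathbb P(|S|\ge t)\le Ce^{-t^2/(2\kappa')}\qquad(0\le t\le\delta\sqrt n).$$
Take $\mathcal U=\{\nu:|\int\Psi\,d\nu|<\delta\}$. The second claim follows, and $\mathbb E[e^{|U^\circ|/\kappa''}\mathbb 1_{\nu_n\in\mathcal U}]\le C$. Hölder's inequality with exponents $1/\kappa''$ and $b$ gives the first claim. ∎

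*Proof of Theorem 1(b).* For a pair $e=\{i,j\}$, let $y_e=\sqrt{D/(n-D)}\,q(X_i,X_j)$. Expand the likelihood ratio in the orthonormal product basis of $L^2(\mathbb Q_n)$. Its projection on degrees at most $k$ has squared norm
$$\sum_{|S|\le k}\Big(\mathbb E\prod_{e\in S}y_e\Big)^2\le\sum_{r\le k}\frac1{r!}\sum_{e_1,\dots,e_r}\big(\mathbb E\,y_{e_1}\cdots y_{e_r}\big)^2=\mathbb E\sum_{r\le k}\frac{\bar U^r}{r!},$$
where $\bar U=nU/(n-D)=U+O(1)$. Since $|U|\le Cn$, Lemma 2 and (4) bound this by $C+Ce^{-cn}(1+Cn/k)^k$. This is bounded when $k/n$ is a small constant. ∎

### B.2 Two sharp inequalities for couplings

We use the sharp Hardy–Littlewood–Sobolev inequality [17] in its spherical form [6]. With $\gamma_0=1$ and $0<\psi<1$, it states that
$$\sum_{k\ge0}\gamma_k(\psi)\,\|\Pi_ku\|_2^2\le\|u\|_{L^{1+\psi}(\pi)}^2 .\tag{5}$$
Its derivative at $\psi=0$ is the logarithmic inequality of [6, 7]. For every probability density $h$,
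$$\sum_{k\ge1}\|\Pi_kh\|_2^2/b_k\le2\int h\log h\,d\pi .\tag{6}$$

Let $\mathcal C$ be the compact set of couplings of $\pi$ with itself. Put $I(\nu)=\mathrm{KL}(\nu\,\|\,\pi\otimes\pi)$ and
$$\mathcal F(\nu)=\iint q(x,y)q(x',y')\,d\nu(x,x')\,d\nu(y,y'),\qquad\mathcal J(\nu)=\sup_u\int\log\frac u{\mathbf Pu}\,d\nu ,$$
where $u$ is continuous and positive. The functional $\mathcal J$ is the Donsker–Varadhan rate function [9].

**Lemma 3.** *Under Assumption B, every $\nu\in\mathcal C$ with $I(\nu)<\infty$ satisfies*
$$\mathcal F(\nu)\le2\lambda_1^2\,I(\nu),\qquad\mathcal J(\nu)\ge\frac{1-\varphi_1^2}{1+\varphi_1^2}\,I(\nu).$$
*If $\nu\in\mathcal C$ and $I(\nu)=\infty$, then $\mathcal J(\nu)=\infty$.*

*Proof.* Suppose $I(\nu)<\infty$, and let $h$ be the density of $\nu$. Almost every section of $h$, in either variable, is a probability density. The average entropy of the sections is $I(\nu)$.

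By Fubini, $\mathcal F(\nu)=\langle(T_q\otimes\mathrm{Id})h,(\mathrm{Id}\otimes T_q)h\rangle$. By (B1) and (6), applied to the sections, each factor has squared norm at most $2\lambda_1^2I(\nu)$. This proves the first inequality.

Let $a=1+\varphi_1^2$, with conjugate exponent $a'$. By (B2) and (5), $T_f$ is a contraction from $L^a$ to $L^2$. By duality, it is also a contraction from $L^2$ to $L^{a'}$. If $\varphi_1=0$, then $f\equiv1$ and both facts are trivial.

Take $g$ continuous with $\int e^{g(x,x')}\pi(dx)=1$ for every $x'$. The supremum of $\int g\,d\nu$ over such $g$ is $I(\nu)$. Indeed, by Jensen's inequality, normalising the sections does not decrease $\int g\,d\nu-\log\iint e^g$, whose supremum over all continuous $g$ is $I(\nu)$.

Set $u=e^{g/a}$ and $v=(T_f\otimes\mathrm{Id})u$. The first contraction gives $\|v(\cdot,x')\|_2\le1$ for every $x'$. The second gives $\|\mathbf Pu(x,\cdot)\|_{a'}\le\|v(x,\cdot)\|_2$ for every $x$. Apply the entropy inequality to each section $h(x,\cdot)$, and then Jensen's inequality:
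$$\int\log\mathbf Pu\,d\nu\le\frac{I(\nu)}{a'}+\int\log\|v(x,\cdot)\|_2\,\pi(dx)\le\frac{I(\nu)}{a'}+\frac12\log\iint v^2\le\frac{I(\nu)}{a'} .$$
Taking the supremum over $g$ gives $\mathcal J(\nu)\ge(1/a-1/a')I(\nu)$, which is the second inequality.

If $I(\nu)=\infty$, use the same $u$ and the bound $\mathbf Pu\le B^2\iint u\le B^2$. ∎

### B.3 Proof of Theorem 1(c)

We have $U=\frac{nD}2\mathcal F(\nu_n)+O(1)$. The bounded functional $\mathcal F$ is continuous at each $\nu\in\mathcal C$. Indeed, $q$ is a.e. continuous, and both inner products have law $\varpi$ under $\nu\otimes\nu$.

Let $\nu\in\mathcal C\setminus\mathcal U$. Since $I(\nu)>0$ and $\kappa_1<1$, Lemma 3 gives $\frac D2\mathcal F(\nu)<\mathcal J(\nu)$. So there are $u$, $c>0$ and an open neighbourhood $\mathcal V$ of $\nu$ such that
$$\tfrac D2\mathcal F(\nu')\le\int\log(u/\mathbf Pu)\,d\nu'-c\qquad(\nu'\in\mathcal V).$$
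Because $\mathbb E\prod_{i=2}^nu(\xi_i)/\mathbf Pu(\xi_{i-1})=1$, we get $\mathbb E[e^U\mathbb 1_{\nu_n\in\mathcal V}]\le Ce^{-cn}$. Cover the compact set $\mathcal C\setminus\mathcal U$ by finitely many such sets and add $\mathcal U$. We obtain an open set $\mathcal W\supset\mathcal C$ with $\mathbb E[e^U\mathbb 1_{\nu_n\in\mathcal W}]\le C$.

Let $\Lambda_X$ be the likelihood ratio of the graph given $X$ against $\mathbb Q_n$, and let $\Lambda=\mathbb E_X\Lambda_X$. Then
$$\mathbb E_{\mathbb Q_n}\Lambda_X\Lambda_{X'}=\prod_{i<j}\Big(1+\frac D{n-D}\,q(X_i,X_j)q(X'_i,X'_j)\Big)\le Ce^U .$$
Let $\chi(A)$ be the probability that $\nu_n\in\mathcal W$ when $X$ and $X'$ are independent draws from the posterior. Then
$$\mathbb E_{\mathbb Q_n}[\Lambda^2\chi]\le C\,\mathbb E[e^U\mathbb 1_{\nu_n\in\mathcal W}]\le C .$$
Under $\mathbb P_n$, each posterior draw has the law of the chain, so both marginals of $\nu_n$ tend to $\pi$. By compactness, $\mathcal W$ contains all measures whose marginals are close enough to $\pi$. Hence $\chi\to1$ in $\mathbb P_n$-probability, and
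$$\mathbb P_n(\mathcal E)\le o(1)+\mathbb E_{\mathbb Q_n}[\Lambda\mathbb 1_{\mathcal E}\mathbb 1_{\chi\ge1/2}]\le o(1)+\big(2C\,\mathbb Q_n(\mathcal E)\big)^{1/2}.\qquad∎$$

## C The walk matrix and the proof of Theorem 1(a)

From now on, $\ell$ denotes any quantity $C(\log n)^{c_0}$ with an absolute exponent $c_0$.

**Colour coding.** Draw $\lceil e^{L+1}\rceil$ independent uniform colourings of the windows with $L+1$ colours. Weight each walk by the fraction of colourings that give its windows distinct colours, divided by the probability of this event. That probability is at least $e^{-L-1}$.

Let $M$ be the weighted version of $M^\theta$. It is symmetric, and dynamic programming over sets of colours computes it in time $C^Ln^{O(1)}$. Each weight has mean $1$. The mean product of two weights depends only on the number of shared windows. It is at most $2$, and equals $1$ for disjoint walks.

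Fix $|\theta|\le\varphi_*$, write $\sigma=\sigma_\theta$, and put
$$\omega_k=\frac Nn\sum_{i,j\le w}(\theta\varphi_k)^{|i-j|}=\alpha\,\frac{1+\theta\varphi_k}{1-\theta\varphi_k}+o(1),\qquad\mu_k=|\lambda_k|\omega_k,\qquad\rho=\sigma\vee\max_{k\ge1}\mu_k .$$
By Cauchy–Schwarz,
$$\mu_k^2/\sigma^2\le\kappa_k,\qquad\text{and}\qquad\mu_k^2/\sigma^2=(\alpha+o(1))\kappa_k\ \text{ if }\theta=\varphi_k .\tag{7}$$
We always have $\rho\ge c$, because either $D$ is fixed or $|\lambda_1|\ge\varepsilon$. Write $u(X)=(u(X_i))_{i\in V_0}$.

**Lemma 4.** *Let $L\asymp\log n$.*

*(i) $\mathbb E\|M\|_F^2\le\ell\,(\rho^{2L}+n\sigma^{2L})$.*

*(ii) If $\Pi_1u=0$ and $\rho'\ge\sigma\vee(\rho/2)\vee\sup_{k\ge2}\mu_k$, then $\mathbb E|Mu(X)|^2\le\ell\,\|u\|_\infty^2(\rho^{2L}+n\rho'^{2L})$.*

*(iii) For fixed $k\ge1$ and $u,v\in\mathcal H_k$, the variable $u(X)^\top Mv(X)$ has mean $(\alpha^2+o(1))\,n\lambda_k^L\omega_k^{L-1}\langle u,v\rangle$ and variance at most $\ell n\rho^{2L}$.*

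*Proof.* Given $X$, the variable $E_{ij}$ has mean $q(X_i,X_j)/n$ and variance at most $p(X_i,X_j)/(Dn)$. We expand each second moment over pairs of walks, viewed as paths of windows.

*Patterns.* When both paths use the same pair of windows, split the conditional expectation into a product of means and a covariance. In the second term we call the edge *fused*; the two walks must then use the same pair of nodes. A *pattern* records which windows are shared and which edges are fused.

The shared windows and fused edges form $r$ disjoint segments, possibly of length zero. There are at most $(2(L+1)^3)^r$ patterns with $r$ segments. Let $\mathcal G$ be the union of the two paths, a multigraph in which only the fused edges are identified. Its number of vertices minus its number of edges is $2-r$.

Call *special* the ends of the two paths and the ends of the segments. There are $t\le2r+4$ special vertices, and they cut $\mathcal G$ into $t-2+r$ chains. Each chain is either entirely fused or entirely unfused. Given the latent points of the special windows, the interior windows of the chains can be integrated separately.

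*Unfused chains.* Consider a chain with $l$ edges between latent points $x$ and $y$. Sum over the nodes in its interior windows, and count $N$ choices for each such window. The result is $q_l(x,y)/n$, where $q_1=q$ and
$$q_l=\sum_{k\ge1}\lambda_k^l\omega_k^{l-1}d_kP_k,\qquad|q_l|\le C\rho^l .$$
For $l\ge2$ the bound follows from $\sum d_k\lambda_k^2\le B$.

*Fused chains.* All terms are nonnegative, and the time weights are squared. Bound the last edge by $B/(Dn)$ and integrate the windows one at a time, using $\int p(x,y)\pi(dy)=1$. Each window contributes $\sigma^2$. A fused chain with $l$ edges is therefore at most $C\sigma^{2l}/n$.

*One pattern.* Each special vertex offers at most $Nw^4$ choices of a window and of nodes inside it. So a pattern with $h$ fused edges contributes, in absolute value and apart from the sup norms of $u$ and $v$, at most
$$2(Nw^4)^t(C/n)^{t-2+r}\rho^{2L-2h}\sigma^{2h}\le\ell^{r+1}n^{2-r}\rho^{2L-2h}\sigma^{2h}.$$
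For $r_0\in\{1,2\}$, the patterns with $r\ge r_0$ therefore contribute at most $\ell n^{2-r_0}\rho^{2L}$ in total.

(i) The walks share both ends. So $r\ge1$, and $r=1$ forces $h=L$.

(ii) The walks share one end, so $r\ge1$. If $r=1$, the only segment is a common terminal part of length $h$. The case $h=L$ gives at most $\ell n\sigma^{2L}\|u\|_\infty^2$. If $h<L$, integrate the two free ends against $u$. Cauchy–Schwarz gives $\|T_{q_l}u\|_\infty\le C\rho'^l\|u\|_2$, so the pattern contributes at most $\ell n\rho'^{2L}\|u\|_\infty^2$.

(iii) A single walk has $N(N-1)\cdots(N-L)\sim N^{L+1}$ placements. The formula for $q_L$ then gives the mean. The pattern with $r=0$ contributes at most the square of the mean, and the other patterns give the variance bound. ∎

If $\rho=\mu_k$, then (iii) gives
$$\|M\|_F\ge c\rho^L\quad\text{whp}.\tag{8}$$
Only boundedly many $k$ can occur here, since $\mu_k\le Cd_k^{-1/2}$.

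*Proof of Theorem 1(a).* Take $k$ with $\kappa_k>1$, $\theta=\varphi_k$, and $\alpha$ close to $1$. By (7), $\rho/\sigma\ge1+c$. Choose $L\asymp\log n$ with $(\rho/\sigma)^L\ge n^2$, and reject $\mathbb Q_n$ when $\|M\|_F>n\sigma^L$. Under $\mathbb P_n$ this happens whp, by (8). Under $\mathbb Q_n$ we have $q=0$, and (i) gives $\mathbb E\|M\|_F^2\le\ell n\sigma^{2L}$. ∎

## D Proof of Theorem 2

Either condition implies $D\ge c$. Let $\eta$ denote any quantity $\ell/\sqrt n$. For a family $(Z_j)_{j\in V}$, put
$$\bar Z(x)=\frac1{|V|}\sum_{j\in V}p(x,X_j)Z_j .$$
Call the family *$v$-accurate* if $|V|^{-1}\sum_j|Z_j|^2\le v$ and $\|\bar Z-\mathrm{id}\|_{L^2(\pi)}\le\eta$. Call it *strongly* $v$-accurate if, in addition, $|\bar Z(x)-x|\le\eta$ outside a set of $\pi$-measure at most $n^{-2}$.

With $a_j=Dp(x,X_j)/n$, a $v$-accurate family satisfies
$$\sum_ja_jz_j=\bar Z(x),\qquad\sum_ja_j|z_j|\le B\sqrt v,\qquad\frac{DB}n\sum_j|z_j|^2\le\frac{Cv}D .\tag{9}$$
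The groups $V_t$ are independent, so at each stage we condition on the earlier ones.

### D.1 Analysis of Step 1

**Lemma 5.** *Whp there is an invertible matrix $\Gamma$ such that $(\Gamma^{-1}Z_j)_{j\in V_0}$ is $\ell$-accurate.*

*Proof.* We treat (C). For (C$_0$), take $\Theta=\{0\}$ and replace $\kappa_k$ by $D\lambda_k^2$.

Let $a=(1+\varepsilon)^{1/4}$ and $\bar\kappa=1\vee\sup_{k\ge2}\kappa_k$. Choose $L\asymp\log n$ with $a^L\ge n^2$. If $\alpha$ is close to $1$ and $\Theta\subset[-\varphi_*,\varphi_*]$ is fine enough, some $\theta\in\Theta$ has $\mu_1^2/\sigma^2\ge\kappa_1/a$. Compare (8) at this $\theta$ with Lemma 4(i) at each point of the grid. Whp, the value of $\rho/\sigma$ at $\hat\theta$ satisfies
$$c(\kappa_1/a)^L\le\ell n(\rho/\sigma)^{2L},\qquad\text{hence}\qquad\rho^2/\sigma^2\ge\kappa_1/a^2\ge a^2\bar\kappa .$$
Since $\Theta$ is finite, it suffices to treat a deterministic $\theta$ with this property. By (7), $\rho=\mu_1$ and Lemma 4(ii) applies with $\rho'=\rho/a$. Moreover $n\rho'^{2L}\le\rho^{2L}$.

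Write $p(x,y)=d\lambda_1\langle x,y\rangle+u_x(y)$, so that $\Pi_1u_x=0$. Let $\mathbf X$ be the matrix with rows $X_j$, $j\in V_0$. Then
$$\bar Z(x)=\Gamma x+\frac{\Xi^\top Mu_x(X)}{|V_0|},\qquad\Gamma=\frac{d\lambda_1}{|V_0|}\,\Xi^\top M\mathbf X .$$
By Lemma 4(iii), the least singular value of $\mathbf X^\top M\mathbf X$ is at least $cn\rho^L$ whp. That of $M\mathbf X$ is then at least $c\sqrt n\rho^L$. Since $\Xi$ is Gaussian and independent of the rest, $\|\Gamma^{-1}\|\le\ell\sqrt n\rho^{-L}$ whp.

By (i), (ii) and Markov's inequality, whp
$$\sum_j|Z_j|^2\le\ell\rho^{2L},\qquad\int|\bar Z(x)-\Gamma x|^2\,\pi(dx)\le\ell\rho^{2L}/n^2 .$$
Multiplying by $\Gamma^{-1}$ concludes the proof. ∎

### D.2 Analysis of Step 2

**Lemma 6.** *Whp, the whitened family on $V_J$ is the image of a strongly $v$-accurate family under an orthogonal map. Here $v\le\ell$, and $v\le C$ if $D\ge\sqrt{\log n}$.*

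*Proof.* Averaging commutes with linear maps. So suppose that the family on $V_{t-1}$ is $v$-accurate with $v\le\ell$, and let $\bar Z$ be its associated function. For $i\in V_t$, (9) shows that $Z_i$ has conditional mean $\bar Z(X_i)$ and conditional variance at most $Cv/D$. For fixed $x$,
$$\frac1m\sum_{i\in V_t}p(x,X_i)Z_i=\frac1m\sum_ip(x,X_i)\bar Z(X_i)+\frac1m\sum_{i,j}p(x,X_i)\,z_j\big(A_{ij}-\mathbb E[A_{ij}\mid X]\big).$$
Each of the following bounds fails with probability at most $n^{-4}$.

- By (1) and $|\bar Z|\le\ell$, the first term is within $\eta$ of $T_p\bar Z(x)$. The latter is within $B\eta$ of $\lambda_1x$.
- Given $X$, the second term is a sum of independent centred vectors of size at most $\ell/\sqrt n$, with total variance at most $\ell/n$. By Bernstein's inequality it is at most $\eta$.

By Fubini and Markov's inequality, $(Z_i/\lambda_1)_{i\in V_t}$ is whp strongly $v'$-accurate, with
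$$v'=C\big(1+(\log n)^{1/8}v/D\big).$$
If $D\ge\sqrt{\log n}$, an absolute number $J$ of steps brings $v$ down to a constant. In all cases $v\le\ell$.

For an accurate family, (9) shows that $\widehat\Sigma$ has mean $d\int\bar Z\bar Z^\top d\pi+O(v/n)=\mathrm{Id}+O(\eta)$. It also shows that the summand indexed by $i$ has second moment at most $\ell$. By (3), whp $\widehat\Sigma=\Sigma^\circ$ with $\Sigma^\circ=\mathrm{Id}+O(\eta)$.

The actual family is the image of an accurate one under some invertible $\Gamma$, so the actual matrix is $\Gamma\Sigma^\circ\Gamma^\top$. By polar decomposition, $(\Gamma\Sigma^\circ\Gamma^\top)^{-1/2}\Gamma=O(\Sigma^\circ)^{-1/2}$ with $O$ orthogonal. ∎

The statistics $H_k$ are invariant under $O$, so we take $O=\mathrm{Id}$.

### D.3 Analysis of Step 3

Let $\Omega=\{x:|\bar Z(x)-x|\le\eta\}$. Whp all points of $V_{J+2}\cup V_{J+3}$ lie in $\Omega$. For the analysis, we may therefore redefine $\widehat Y(i)=Y(X_i)$ when $X_i\notin\Omega$. Let $SY(x)=\mathbb E[\widehat Y(i)\mid X_i=x]$.

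**Lemma 7.** *For $1\le k\le n^{1/4}$ and $Y\in\mathcal H_k$ with $\|Y\|_2=1$,*
$$\|SY-Y\|_2\le Ck\eta,\qquad\mathbb E\,\widehat Y(i)^2\le\Upsilon_k:=C(1+Ckv/D)^k .$$

*Proof.* The Euclidean gradient satisfies $\int|\nabla Y|^2d\pi=\bar k^2$, where $\bar k^2=k(2k+d-2)$. Partial derivatives of $Y$ are again harmonic, so $\|\nabla^rY\|_{L^2(\pi)}\le\bar k^r$.

This yields a majorant principle. Let $R_x$ be a power series in derivations along vectors $u_1(x),u_2(x),\dots$, which are held fixed when differentiating and satisfy $|u_l(x)|\le\beta_l$ on $\Omega$. Then the $L^2(\Omega)$ norm of $x\mapsto[R_xY](x)$ is at most the same series, with absolute coefficients, evaluated at the numbers $\bar k\beta_l$.

Write $\partial_j=\partial_{z_j}$ and expand $\widehat Y(i)$ in the centred variables $A_{ij}-a_j$. The coefficient of $\prod_{j\in\mathcal I}(A_{ij}-a_j)$ is
$$c_{\mathcal I}(x)=\Big[\prod_{j\in\mathcal I}\partial_j\prod_{j\notin\mathcal I}(1+a_j\partial_j)\,Y\Big](0).$$
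It vanishes if $|\mathcal I|>k$. Taylor's formula and (9) move the evaluation from $0$ to $x$:
$$c_{\mathcal I}(x)=\Big[e^{\partial_{\bar Z(x)-x}}\prod_{j\in\mathcal I}\partial_je^{-a_j\partial_j}\prod_{j\notin\mathcal I}(1+a_j\partial_j)e^{-a_j\partial_j}\;Y\Big](x).$$

Put $t_j=\bar kB|Z_j|/m$. Then $t_j\ge\bar ka_j|z_j|$ and $\sum t_j^2\le Ck^2v/n\le k\eta=o(1)$. For $0\le t\le1$, the series of $(1+t)e^{-t}$ with absolute coefficients is at most $1+t^2$. The majorant principle gives, in $L^2(\Omega)$,
$$\|c_\emptyset-Y\|\le e^{\bar k\eta+\sum t_j^2}-1\le Ck\eta,\qquad\|c_{\mathcal I}\|\le C\prod_{j\in\mathcal I}e\bar k|z_j| .$$
The first bound is the first claim. By orthogonality and (9),
$$\mathbb E\,\widehat Y(i)^2\le1+C\sum_{|\mathcal I|\le k}\ \prod_{j\in\mathcal I}\frac{DB}ne^2\bar k^2|z_j|^2\le C\sum_{r\le k}\frac{(Ck^2v/D)^r}{r!}.$$
Inequality (4) concludes the proof. ∎

**Bias.** Let $\Delta=S-\mathrm{Id}:\mathcal H_k\to L^2(\pi)$. Rows of $A$ towards $V_J$ are independent given $X$, so
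$$\mathbb E\hat\varphi_k=\frac1{d_k}\sum_a\langle SY_{k,a},T_fSY_{k,a}\rangle=\varphi_k+\frac{2\varphi_k}{d_k}\operatorname{tr}(\Pi_k\Delta)+\frac1{d_k}\operatorname{tr}(\Delta^*T_f\Delta).$$
The Hilbert–Schmidt norm of $T_f$ is $\|f\|_2$, so the last trace is at most $\|f\|_2\sqrt{d_k}\|\Delta\|^2$ in absolute value. Therefore
$$d_k(\mathbb E\hat\varphi_k-\varphi_k)^2\le Ck^2\eta^2d_k\varphi_k^2+Ck^4\eta^4 .$$
The same computation, with $T_p$, applies to $\hat\lambda_k$.

**Variance.** The second moment matrix of $(\widehat Y_{k,a}(i))_a$ has operator norm at most $\Upsilon_k$. So $\mathbb EH_k^2\le\Upsilon_k^2/d_k$ for two independent nodes, and at most $B$ times this for consecutive nodes. By (3), $d_k\mathrm{Var}\,\hat\varphi_k\le C\Upsilon_k^2/n$.

For $\hat\lambda_k$, the edges $A_{ii'}$ contribute a variance at most $C\,\mathbb EH_k^2/(nD)$. The remaining term is $m^{-2}\sum p(X_i,X_{i'})H_k(i,i')$. Conditioning on one group and applying (3) to each group in turn bounds its variance by $C\,\mathbb EH_k^2/n$. So the same bound holds.

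**Conclusion.** Conditionally on the earlier steps,
$$\mathbb E\|\hat f-f\|_2^2\le C\Big(\frac{K\Upsilon_K^2}n+K^5\eta^4+\eta^2\sum_{k\le K}k^2d_k\varphi_k^2\Big)+\sum_{k>K}d_k\varphi_k^2 ,$$
and likewise for $\hat p$. Take $K=\lfloor cK_n\rfloor$ with $c$ small. We claim that $\Upsilon_K^2\le C(1+K_n/D)^{K_n}$. This is clear if $v\le C$. Otherwise $D<\sqrt{\log n}$ and $K_n\asymp\log n/\log\log n$, so $1+CKv/D\le\ell\le(1+K_n/D)^C$, and the claim holds again.

The first term is thus $O(K_n^{-2s})$. So is the second, because $K_n\le n^{1/(2s+1)}$ and $(2s+5)/(2s+1)<2$. If $\|f\|_{(s)}\le B$, the last two terms are $O(\eta^2+K^{-2s})$, and Markov's inequality gives (b). For fixed $f$ they tend to zero, since $K\eta\to0$ and $K\to\infty$. This gives (a). ∎

### D.4 Dense graphs under a spectral gap

Let $D\asymp n$, and let $p$ be fixed with $\inf_{k\ne1}|\lambda_1-\lambda_k|\ge\varepsilon$. Take for $V_0$ a single interval, and let $\widehat A$ be the restriction of $nA/(D|V_0|)$ to $V_0$.

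The eigenvalues of $\widehat A$ converge to those of $T_p$. To see this, approximate $p$ in $L^2$ by a polynomial, and use (3), Weyl's inequality and $\|A-\mathbb E[A\mid X]\|=O_P(\sqrt n)$. Only $\lambda_1$ has multiplicity $d$, so the corresponding isolated cluster can be located, as in [3]. Let the $Z_j$ be the rows of its matrix of eigenvectors.

Lemma 1 gives $\mathbb E\|\widehat A\mathbf X-\lambda_1\mathbf X\|_F^2=O(1)$. By the gap condition, the projection $\widetilde{\mathbf X}$ of $\mathbf X$ on these eigenvectors satisfies $\|\widetilde{\mathbf X}-\mathbf X\|_F=O_P(1)$. The rows of $\widetilde{\mathbf X}/\lambda_1$ are then $\ell$-accurate. This is the conclusion of Lemma 5, and the rest of the proof is unchanged.

## E Proof of Theorem 3

The graph is obtained from the i.i.d. sample $(r_i)$ by a randomisation that does not depend on $f$. The term $n^{-s/(2s+1)}$ therefore follows from the classical lower bound for density estimation [24, Chapter 2], with bumps supported in $[-1/2,1/2]$. For the term $k_n^{-s}$ we use two hypotheses.

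**The perturbation.** Let $Q_k$ be the orthonormal polynomial of degree $k$ for $(1-t^2)^d\varpi(dt)$, and put $h=(1-t^2)^dQ_k$. Then $h$ has degree $k+2d$ and is $\varpi$-orthogonal to the polynomials of degree less than $k$.

By [22, Theorem 7.32.2], $|Q_k(t)|\le C(1-t^2)^{-(3d-2)/4}$, so $\|h\|_\infty\le C$. The same bound shows that the probability $Q_k^2(1-t^2)^d\varpi(dt)$ has density at most $C(1-t^2)^{-1/2}$. It therefore puts mass at least $1/2$ on a fixed compact subinterval of $(-1,1)$, which gives $\|h\|_2\ge c$.

For a small $b'>0$, the latitude $f_1=f_0+b'k^{-s}h$ is admissible and $\|f_1-f_0\|_2\ge ck^{-s}$. Take $k=\lceil C_1k_n\rceil$ with $C_1$ large. It remains to show that the two laws of the graph are at total variation distance $o(1)$.

**Changing one transition.** Replace $f_0$ by $f_1$ one transition at a time, starting from the last. Consider the change at $(i,i+1)$, and fix all points except $X_i$. Let $F(x)\in\ell^1(\{0,1\}^{n-1})$ be the law of row $i$ when $X_i=x$. The factors that do not involve $X_i$ form a probability density. So the two consecutive laws are at $\ell^1$ distance at most
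$$C\sup\Big\|\int f_0(X_{i-1},x)\,h(x,X_{i+1})\,F(x)\,\pi(dx)\Big\|_1\le C\sup\sum_{l\ge k-\deg f_0}\sup_x\|\Pi_lF(x)\|_1 .\tag{10}$$
The outer suprema are over the other points, and the factor $f_0$ is absent for $i=1$. The inequality holds because the bounded function that multiplies $F$ is orthogonal to the harmonics of degree less than $k-\deg f_0$.

**The law of a row is smooth.** Fix orthonormal vectors $x,x'$, and extend $\theta\mapsto F(x\cos\theta+x'\sin\theta)$ to complex $\theta$ with $|\mathrm{Im}\,\theta|=y$. Its $\ell^1$ norm is $\prod_j(|a_j|+|1-a_j|)$, where the $a_j$ are the extended edge probabilities.

For small $y$, we have $cD/n\le\mathrm{Re}\,a_j\le3/4$ and $|\mathrm{Im}\,a_j|\le CyD/n$. Each factor is then at most $1+Cy^2D/n$. For all $y$, each factor is at most $1+Ce^{y\deg p}D/n$. So the norm is at most $\exp(CDy^2e^{y\deg p})$.

Shift the contour to $y=c\log(1+j/D)$ with $c$ small, and use $\sqrt{1+u}\,\log(1+u)\le u$. The Fourier coefficient of order $j$ then has norm at most
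$$\exp\big(-jy+CDy^2e^{y\deg p}\big)\le(1+j/D)^{-cj/2}.$$
Now average over $x'\perp x$. We obtain a cosine series $\bar F(\cos\theta)$ with $\Pi_lF(x)=d_l\int P_l\bar F\,d\varpi$. The terms of order $j<l$ are polynomials of degree less than $l$, so they contribute nothing.

For $j\ge k_n$ we have $(1+j/D)^{-j}\le n^{-j/k_n}$, and $k_n\le n$. Hence, for $C_1$ large, (10) is at most
$$C\sum_{j\ge k-\deg f_0}j^{d-1}n^{-cj/k_n}\le n^{-2}.$$
Summing over the $n-1$ transitions concludes the proof. ∎

## F Proof of Proposition 1

Let $R_j$ be the normalised Gegenbauer polynomial for dimension $d+2$. Rodrigues' formula gives
$$\int_\tau^1P_{j+1}(t)(1-t^2)^{(d-3)/2}dt=\frac{(1-\tau^2)^{(d-1)/2}}{d-1}\,R_j(\tau).$$
So a hard threshold has $\lambda_{j+1}=\lambda_1R_j(\tau)$.

**Monotone envelopes.** A nondecreasing envelope is a.e. a constant plus a mixture of hard thresholds. Item 3 follows, since $|R_j|<1$ on $(-1,1)$ for $j\ge1$, and $\lambda_k\to0$.

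**Hard thresholds.** We must show $b_{j+1}R_j(\tau)^2\le1$ for $\tau^2\le1/d$. For $j=1$ this reads $d\tau^2\le1$, so let $j\ge2$. By [22, (4.7.11)], the function $u(\theta)=(\sin\theta)^{d/2}R_j(\cos\theta)$ solves $u''+\Phi u=0$, where
$$\Phi=j(j+d)+\frac d2-\frac{d(d-2)}4\cot^2\theta .$$
As $\theta$ moves away from $\pi/2$, $\Phi$ decreases, and so does $u'^2+\Phi u^2$. At $\cos\theta=\tau$ we have $\Phi\ge j(j+d)+d/4$.

For odd $j$, $R_j(0)=0$ and $R_j'(0)=jR_{j-1}(0)$. For $i\ge1$, $R_{2i}'(0)=0$ and
$$b_{2i+1}R_{2i}(0)^2=\prod_{l=1}^i\frac{(2l-1)(d+2l-2)}{2l\,(d+2l-1)}\le\frac d{2(d+1)} .$$
Using $b_{j+1}/b_j=(j+d-1)/j$, we get for both parities
$$b_{j+1}R_j(\tau)^2\le\frac{10}9\cdot\frac d{2(d+1)}\Big(1-\frac1d\Big)^{-d/2}\le\frac{5\sqrt e}9<1 .$$

**Rayleigh envelopes.** The normalised kernel $e^{\beta t}$ has eigenvalues $I_{\nu+k}(\beta)/I_\nu(\beta)$, where $\nu=d/2-1$ and $I_\nu$ is the modified Bessel function. Comparing power series gives $\lambda_{k+1}/\lambda_k\le\beta/(d+2k)$. Since $b_{k+1}/b_k\le d$, (B1) holds for $\beta\le\sqrt d$.

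**Latitudes.** Each factor of $\gamma_k(\psi)$ is at least $\psi$, so (B2) holds whenever $|\varphi_k|\le|\varphi_1|^k$. This is clear for $f\equiv1$, and for heat kernels, where $\varphi_k=e^{-tk(k+d-2)}$. For von Mises–Fisher kernels it follows from the Turán inequality $I_{\mu-1}I_{\mu+1}\le I_\mu^2$ [23]. ∎
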